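# Single Overlaps: The Optimal Query Exponent for Testing Fourier Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal exponential rate for testing whether a black-box Boolean classifier has Fourier degree at most $k$. The best known tester uses $\tilde O(4^k+2^k/\varepsilon)$ queries, while the best published lower bound we know is $\Omega(k/\sqrt\varepsilon)$. We prove that every adaptive tester with two-sided error needs $4^k2^{-O(\sqrt{k\log k})}$ queries, already at the subexponential distance $\varepsilon=2^{-O(\sqrt{k\log k})}$. Consequently, no tester uses $C^k\operatorname{poly}(1/\varepsilon)$ queries with $C<4$, even if it only has to reject functions far from degree $k+o(k)$. The hard instances are unions of two degree-$k$ sets that either are disjoint or share exactly one point. An entropy argument shows that the shared point is hidden, and a reflection inequality shows that repairing it requires changing $4^{k-o(k)}$ labels.

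## 1 Introduction

The Fourier degree of a classifier on $\{0,1\}^d$ is the largest number of features that take part in a nonzero interaction. Bounded degree is a standard assumption in learning theory. Property testing asks whether such an assumption can be checked with far fewer queries than a learner would use.

For Fourier degree, this question goes back to Diakonikolas et al. (2007). Existing testers implicitly learn the function, and their cost has had a $4^k$ term since Chakraborty, García-Soriano, and Matsliah (2011). Published lower bounds become exponential only when the distance parameter is itself exponentially small. There is also reason to hope for a smaller base, since degree over $\mathbb F_2$ is testable with $O(2^k+1/\varepsilon)$ queries.

We show that the base $4$ is optimal. Our construction adds two Boolean polynomials of degree $k$ on $2k-o(k)$ variables. When their supports are disjoint, the sum is a Boolean function of degree at most $k$. When the supports share one point, the sum takes the value $2$ there, and we truncate this value to $1$. The two cases cannot be distinguished without reading a constant fraction of the truth table. Nevertheless, the truncated sum is almost always far from every Boolean function of degree $k$.

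The paper makes three contributions.

- **A hidden overlap.** An adaptive algorithm that reads a small constant fraction of all labels cannot reliably detect the shared point (Theorem 4.4).
- **A lower bound on the cost of repair.** Almost every instance with one shared point is $2^{-O(\sqrt{k\log k})}$-far from all Boolean functions of degree $k$ (Theorem 4.6).
- **The optimal exponent.** Testing Fourier degree takes $4^{k\pm o(k)}$ queries for all $\varepsilon$ between $2^{-k}$ and $2^{-\Theta(\sqrt{k\log k})}$ (Theorem 4.7 and Corollary 4.8).

## 2 Related Work

### 2.1 Testing and Learning Fourier Degree

Goldreich, Goldwasser, and Ron (1998) related property testing to learning. For Fourier degree, Diakonikolas et al. (2007) gave a tester with $\tilde O(2^{6k}/\varepsilon^2)$ queries. Chakraborty et al. (2011) reduced this to $\tilde O(4^k/\varepsilon^2)$, and Bshouty (2019) to $\tilde O(4^k+2^k/\varepsilon)$. Bshouty and Haddad (2026) obtain $O(1/\varepsilon)$ once $\varepsilon$ is below a threshold depending on $k$. For comparison, $\tilde O(4^k)\log d$ uniform examples suffice to learn the class exactly (Arunachalam et al., 2024).

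Chakraborty et al. (2011) and Blais, Brody, and Matulef (2012) proved lower bounds of $\Omega(k)$. Hatami (2012) and Brody and Hatami (2013) strengthened these to $\Omega(k/\sqrt\varepsilon)$ for $d\ge2k$. At the largest distance allowed by our theorem, that bound is $2^{o(k)}$. Blanc, Lange, and Tan (2022) use $\operatorname{poly}(k,1/\varepsilon)\log d$ queries when rejection is required only far from degree $O(k^7/\varepsilon^2)$.

### 2.2 Polynomial Tests and Booleanity

Bhattacharyya et al. (2010) gave the optimal test for degree over $\mathbb F_2$. Bafna, Srinivasan, and Sudan (2020) test closeness to low-degree polynomials on the cube over other fields. Their nearby polynomial need not be Boolean.

Gur and Tamuz (2013) and Haviv and Regev (2016) test whether a Fourier-sparse function is Boolean. The nonadaptive, one-sided lower bound of Haviv and Regev adds the indicators of two affine subspaces that meet in one point. This is the closest precedent for our construction. We use dense sets of high entropy, which lets us handle adaptivity and prove a large distance.

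### 2.3 Reflection Inequalities and Weight Distributions

Our proof adapts several established tools, each of which we prove in the form needed. Counting functions by joining compatible half-cubes appears in the work of Le Bars and Viola (2010) on correlation immunity. Proposition 4.2 is a chessboard estimate in the sense of Fröhlich et al. (1978). The use of high entropy to keep most coordinates nearly unbiased is standard; see Raz (1998).

Lemma A.1 uses the derivative method of Kaufman, Lovett, and Porat (2012) and Abbe, Shpilka, and Wigderson (2015) for counting Reed–Muller words. Lemma A.2 is an exponential-moment form of the generalized Hamming weight bound of Wei (1991).

## 3 Method

### 3.1 Testing Target

Every $h:\{0,1\}^m\to\mathbb R$ has a unique expansion
$$
h(x)=\sum_{S\subseteq[m]}c_S(h)\prod_{i\in S}x_i,
\qquad
c_S(h)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}h(\mathbf 1_T).
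\tag{3.1}
$$
The degree of this polynomial equals the Fourier degree of $h$. Let $\mathcal B_k$ denote the $\{0,1\}$-valued functions of degree at most $k$ on the cube under consideration. The distance $\operatorname{dist}(f,g)$ is the fraction of inputs on which $f$ and $g$ differ.

For $K\ge k$, a *$(k,K,\varepsilon)$-tester* is a randomized algorithm that adaptively queries $f:\{0,1\}^d\to\{0,1\}$. It accepts with probability at least $2/3$ if $f\in\mathcal B_k$, and with probability at most $1/3$ if $\operatorname{dist}(f,\mathcal B_K)\ge\varepsilon$. Write $Q_d(k,K,\varepsilon)$ for the smallest worst-case query count of such a tester. The standard problem is $K=k$.

### 3.2 Parameters

Fix integers $k\le K\le 3k/2$ and set
$$
s=\lceil3\sqrt{k\ln k}\,\rceil,\qquad n=2k-s,\qquad X=\{0,1\}^n,\qquad N=2^n,
$$
$$
\delta=e^{-s^2/(2n)},\qquad \gamma=2(k+1)\delta,\qquad t=2K-n+s+2,\qquad w_0=2^{n-K}.
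$$
We have $\delta\le k^{-9/4}$, $\ n-K\ge k/2-s$, and $n-t\ge k-3s-2$. There is therefore an absolute constant $k_0$ such that, for $k\ge k_0$,
$$
n>K,\qquad n>t,\qquad \gamma\le10^{-3},\qquad (48n+1)\delta\le\tfrac18,\qquad 6n^3\le\tfrac18w_0.
\tag{3.2}
$$
We assume $k\ge k_0$ throughout. Entropies and $\log$ are in base two.

### 3.3 Split Configurations

A *configuration* $\sigma$ assigns one of five letters to each point of a cube. It defines two Boolean functions $\alpha_\sigma$ and $\beta_\sigma$ by the following table.

| $\sigma(x)$ | $(\mathsf L,0)$ | $(\mathsf L,1)$ | $(\mathsf R,0)$ | $(\mathsf R,1)$ | $\star$ |
|---|---|---|---|---|---|
| $\alpha_\sigma(x)$ | 0 | 1 | 0 | 0 | 1 |
| $\beta_\sigma(x)$ | 0 | 0 | 0 | 1 | 1 |

The first four letters are *ordinary*, and each consists of a *side* and a *label*. A configuration is *admissible* if both $\alpha_\sigma$ and $\beta_\sigma$ have degree at most $k$. Define
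$$
p_\sigma=\alpha_\sigma+\beta_\sigma,\qquad f_\sigma=\min\{p_\sigma,1\}.
$$
The tester queries $f_\sigma$. At an ordinary letter, it sees the label but not the side.

Let $\Omega$ be the set of admissible configurations on $X$ that use only ordinary letters, and put $Z=|\Omega|$. For $\sigma\in\Omega$, we have $f_\sigma=p_\sigma\in\mathcal B_k$.

For $z\in X$, let $\Omega_z$ be the set of admissible configurations with $\star$ at $z$ and nowhere else. Put $\Omega_\star=\bigcup_z\Omega_z$. For $\sigma\in\Omega_z$, the polynomial $p_\sigma$ has degree at most $k$, equals $2$ at $z$, and agrees with $f_\sigma$ elsewhere.

## 4 Theory

### 4.1 Gluing and Reflection

Split a cube along coordinate $i$, and write $h=h_0+x_i(h_1-h_0)$ in terms of the two restrictions. Then $\deg h\le k$ exactly when $h_0$ and $h_1$ have degree at most $k$ and the same coefficients of degree $k$.

Call the list of degree-$k$ coefficients of $\alpha_\sigma$ and $\beta_\sigma$ the *signature* of $\sigma$. We obtain the **gluing rule**: a configuration is admissible if and only if its two halves are admissible and have equal signatures.

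**Proposition 4.1 (Nearly maximal entropy).** $Z\ge2^{(2-\gamma)N}$.

*Proof.* Let $Z_m$ count the admissible configurations on $\{0,1\}^m$ with ordinary letters. Every function of $k$ variables has degree at most $k$, so $Z_k=4^{2^k}$.

By (3.1), a degree-$k$ coefficient of a Boolean function is an integer in $[-2^{k-1},2^{k-1}]$. There are thus at most $2^{2(k+1)\binom mk}$ signatures in dimension $m$. Let $\nu(\tau)$ be the number of configurations counted by $Z_m$ that have signature $\tau$. The gluing rule and Cauchy–Schwarz give
$$
Z_{m+1}=\sum_\tau\nu(\tau)^2\ge Z_m^2\,2^{-2(k+1)\binom mk}.
$$
Taking logarithms, dividing by $2^{m+1}$, and summing over $m$ yields
$$
\frac{\log Z}{N}\ge2-2(k+1)\sum_{m=k}^{n-1}\binom mk2^{-m-1}.
$$
The sum is the probability that a fair coin shows its $(k+1)$-st head within $n$ tosses. Since $k=n/2+s/2$, Hoeffding's inequality bounds it by $\delta$. ∎

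For a family $\mathbf A=(A_x)_{x\in X}$ of sets of letters, let $Z(\mathbf A)$ count the admissible configurations with $\sigma(x)\in A_x$ for all $x$. Write $Z[A]$ when every set in the family equals $A$.

**Proposition 4.2 (Chessboard estimate).** $Z(\mathbf A)\le\prod_{x\in X}Z[A_x]^{1/N}$.

*Proof.* Fix a coordinate $i$. For $b\in\{0,1\}$, let $\mathbf A^{i,b}$ be the family obtained by copying the sets on the half $x_i=b$ to the other half. Let $\nu_b(\tau)$ count the admissible configurations on the half $x_i=b$ that respect $\mathbf A$ and have signature $\tau$. By the gluing rule,
$$
Z(\mathbf A)=\sum_\tau\nu_0(\tau)\nu_1(\tau)
\le\prod_{b\in\{0,1\}}\Big(\sum_\tau\nu_b(\tau)^2\Big)^{1/2}
=Z(\mathbf A^{i,0})^{1/2}Z(\mathbf A^{i,1})^{1/2}.
$$
Apply this inequality to every factor, successively for $i=1,\dots,n$. The sequence of choices $(b_1,\dots,b_n)=x$ produces the constant family $A_x$, with exponent $1/N$. ∎

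**Corollary 4.3 (Cost of prescribed labels).** For $z\in X$, $F\subseteq X\setminus\{z\}$, and $u:F\to\{0,1\}$,
$$
\big|\{\sigma\in\Omega_z:f_\sigma|_F=u\}\big|\le\frac Z4\,2^{\gamma-(1-\gamma)|F|}.
\tag{4.1}
$$
In particular, $|\Omega_\star|\le2^\gamma NZ/4$.

*Proof.* Allow only $\star$ at $z$, the two letters with label $u(x)$ at each $x\in F$, and all ordinary letters elsewhere. The corresponding values of $Z[\cdot]$ are $1$, at most $2^N$, and $Z$. Propositions 4.2 and 4.1 bound the count by
$$
2^{|F|}Z^{1-(|F|+1)/N}\le Z\,2^{|F|-(2-\gamma)(|F|+1)},
$$
which is (4.1). For the last claim, take $F=\emptyset$ and sum over $z$. ∎

The entropy bound alone would allow a loss of $\gamma N$ bits on a particular set $F$. Reflection makes the loss proportional to $|F|$, which is essential when $F$ is small.

### 4.2 Indistinguishability of a Single Overlap

**Theorem 4.4 (Hidden overlap).** Let $\mathcal T$ be a deterministic adaptive algorithm that makes at most $q$ queries. Suppose it accepts $f_\sigma$ for a fraction $P$ of the configurations $\sigma\in\Omega$. Then
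$$
\big|\{\sigma\in\Omega_\star:\mathcal T\text{ accepts }f_\sigma\}\big|
\ge\frac{NZ}{4}\Big(P-\frac qN-5\eta\Big),
\qquad
\eta=\sqrt{2\ln2\,\Big(\gamma+\frac qN\Big)}.
\tag{4.2}
$$

*Proof.* **Most labels remain unbiased.** Draw $\sigma$ uniformly from $\Omega$ and identify it with $(\omega,f)$. Here $\omega\in\{\mathsf L,\mathsf R\}^X$ lists the sides and $f=f_\sigma$ lists the labels. Let $\rho$ be the leaf of the decision tree $\mathcal T$ reached by $f$. Since $H(\omega)\le N$ and $H(\rho)\le q$, Proposition 4.1 gives
$$
\sum_{z\in X}H\big(f(z)\mid\omega,\rho\big)\ge H(f\mid\omega,\rho)=H(\sigma)-H(\omega,\rho)\ge(1-\gamma)N-q.
$$
Define the conditional bias
$$
B_z=\big|\Pr[f(z)=1\mid\omega,\rho]-\Pr[f(z)=0\mid\omega,\rho]\big|.
$$
By Pinsker's inequality, a bit with bias $B$ has entropy at most $1-B^2/(2\ln2)$. Hence $\sum_z\mathbb E B_z^2\le\eta^2N$, and Cauchy–Schwarz gives
$$
\sum_z\mathbb E B_z\le\eta N.
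\tag{4.3}
$$

**The counts factorize.** A *cell* $c=(z,\omega',\rho)$ consists of a point $z$, an assignment $\omega'$ of sides to $X\setminus\{z\}$, and an accepting leaf $\rho$ whose path does not query $z$. For $j\in\{0,1\}$, let $a_j$ count the functions $\alpha\in\mathcal B_k$ such that

- $\alpha(z)=j$;
- $\alpha(x)=0$ whenever $\omega'(x)=\mathsf R$;
- $\alpha(x)$ equals the answer recorded in $\rho$ at every queried point with $\omega'(x)=\mathsf L$.

Define $b_j$ in the same way for $\beta$, with $\mathsf L$ and $\mathsf R$ exchanged.

Consider the admissible configurations that have ordinary letters with sides $\omega'$ away from $z$ and that reach $\rho$. Once the letter at $z$ is fixed, each condition on such a configuration involves only $\alpha$ or only $\beta$. Their numbers are therefore as follows.

| Letter at $z$ | $(\mathsf L,0)$ | $(\mathsf L,1)$ | $(\mathsf R,0)$ | $(\mathsf R,1)$ | $\star$ |
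|---|---|---|---|---|---|
| Count | $a_0b_0$ | $a_1b_0$ | $a_0b_0$ | $a_0b_1$ | $a_1b_1$ |

Put
$$
Y_c=2a_0b_0+a_1b_0+a_0b_1,\qquad D_c=|a_1-a_0|\,b_0+a_0\,|b_1-b_0|.
$$
Each accepted $\sigma\in\Omega$ is counted in $\sum_cY_c$ once for every unqueried point. Thus
$$
\sum_cY_c\ge(N-q)PZ\ge NZ(P-q/N).
\tag{4.4}
$$
The quantity $Z\,\mathbb EB_z$ is a sum over $(\omega,\rho)$ of the absolute difference between the counts with $f(z)=1$ and $f(z)=0$. The two terms of $D_c$ are the summands in which $\omega'$ is extended by $\mathsf L$ and by $\mathsf R$ at $z$. By (4.3),
$$
\sum_cD_c\le\eta NZ.
\tag{4.5}
$$

**The four ordinary counts control the fifth.** Let $u=\max\{a_0-a_1,0\}$ and $v=\max\{b_0-b_1,0\}$. Then
$$
a_1b_1\ge(a_0-u)(b_0-v)\ge a_0b_0-ub_0-a_0v\ge a_0b_0-D_c.
$$
Also $Y_c\le4a_0b_0+D_c$, so $4a_1b_1\ge Y_c-5D_c$. For distinct cells, the products $a_1b_1$ count disjoint sets of accepted configurations in $\Omega_\star$. Summing over cells and applying (4.4) and (4.5) proves (4.2). ∎

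The argument compares numbers of configurations. It never has to modify a configuration locally, so it is compatible with the two families being far apart.

### 4.3 Distance from Boolean Polynomials

A *repair at $z$* is a function $e:X\to\mathbb Z$ of degree at most $K$ with $e(z)\in\{1,2\}$ and $e(x)\in\{-1,0,1\}$ for $x\ne z$. Its *weight* is the size of its support. If $\sigma\in\Omega_z$ and $g\in\mathcal B_K$, then $p_\sigma-g$ is a repair at $z$.

**Proposition 4.5 (Few small repairs).** Every repair has weight at least $w_0$. For each $z$ and each $w$ with $w_0\le w\le2^{n-t}$, there are at most $2^{w/4}$ repairs at $z$ of weight $w$.

*Proof.* The first claim is Lemma A.2(ii).

A repair $e$ has integer coefficients by (3.1). Hence $e\bmod2$ is a polynomial over $\mathbb F_2$ of degree at most $K$ and weight at most $w$. It determines the support of $e$ through
$$
\operatorname{supp}e=\operatorname{supp}(e\bmod2)\cup\{z\}.
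$$
By Lemma A.1, there are at most $2^{6n^3+48n\delta w}$ possible supports.

Fix one support $E$. By Lemma A.2(iii), the real polynomials of degree at most $K$ supported in $E$ form a space of dimension at most $\delta w$. Its members are determined by their values on some fixed set of at most $\delta w$ points of $E$. A repair with support exactly $E$ has two possible values at each of these points. The total number of repairs is thus at most $2^{6n^3+(48n+1)\delta w}$, which is at most $2^{w/4}$ by (3.2). ∎

**Theorem 4.6 (A single overlap is expensive to repair).** Let
$$
\varepsilon_0=2^{-t-1}=\tfrac18\,4^{-(K-k+s)},\qquad \xi=7\cdot2^{-w_0/2}.
$$
At most $\xi NZ/4$ configurations $\sigma\in\Omega_\star$ satisfy $\operatorname{dist}(f_\sigma,\mathcal B_K)\le\varepsilon_0$.

*Proof.* Suppose $\sigma\in\Omega_z$ and $\operatorname{dist}(f_\sigma,g)\le\varepsilon_0$ for some $g\in\mathcal B_K$. The repair $e=p_\sigma-g$ has weight $w\le\varepsilon_0N+1\le2^{n-t}$.

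At each $x\in\operatorname{supp}e\setminus\{z\}$, the bits $f_\sigma(x)$ and $g(x)$ differ, so $f_\sigma(x)=(1+e(x))/2$. A given repair therefore prescribes $w-1$ labels. By (4.1), the number of configurations in $\Omega_z$ with these labels is at most
$$
\frac Z4\,2^{1-(1-\gamma)w}\le\frac Z4\,2^{1-3w/4}.
$$
By Proposition 4.5, the union over all repairs at $z$ contains at most
$$
\frac Z4\sum_{w\ge w_0}2^{w/4}\,2^{1-3w/4}\le\frac Z4\,\xi
$$
configurations. Summing over $z$ completes the proof. ∎

### 4.4 Optimal Query Exponent

**Theorem 4.7 (Query lower bound).** Let $k\ge k_0$, $\ k\le K\le3k/2$, and $d\ge2k$. For $s=\lceil3\sqrt{k\ln k}\,\rceil$ and every $0<\varepsilon\le\frac18\,4^{-(K-k+s)}$,
$$
Q_d(k,K,\varepsilon)>\frac{2^{2k-s}}{1000}.
$$

*Proof.* Extend a function $f$ on $X$ to $d$ variables by adding irrelevant coordinates. This preserves its degree. It does not decrease its distance from $\mathcal B_K$, because fixing the added coordinates in a member of $\mathcal B_K$ gives a member of $\mathcal B_K$ on $X$. It therefore suffices to consider testers on $X$.

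Suppose a tester makes $q\le N/1000$ queries. Apply Theorem 4.4 for each value of its random seed and average. Every $\sigma\in\Omega$ gives a member of $\mathcal B_k$, so the expected number of accepted configurations in $\Omega_\star$ is at least
$$
\frac{NZ}4\Big(\frac23-\frac1{1000}-5\sqrt{0.004\ln2}\Big)>0.40\cdot\frac{NZ}4.
$$
By Theorem 4.6, all but $\xi NZ/4$ of these configurations must be accepted with probability at most $1/3$. Corollary 4.3 then bounds the same expectation by
$$
\frac{NZ}4\Big(\frac{2^\gamma}3+\xi\Big)<0.35\cdot\frac{NZ}4,
$$
where we used $\gamma\le10^{-3}$ and $w_0\ge48$ from (3.2). This is a contradiction. ∎

For the matching upper bound, we use Theorem 38 of Bshouty (2019). It states that, for every $\varepsilon>0$, Boolean functions of Fourier degree at most $k$ have an adaptive two-sided $\varepsilon$-tester with $\tilde O(4^k+2^k/\varepsilon)$ queries, where $\tilde O(T)=T\operatorname{polylog}T$. That tester is distribution-free, so it applies to the uniform distribution.

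**Corollary 4.8 (Optimality of the base $4$).** For $d\ge2k$ and $2^{-k}\le\varepsilon\le\frac18\,4^{-s}$,
$$
2k-O\big(\sqrt{k\log k}\big)\le\log Q_d(k,k,\varepsilon)\le2k+O(\log k).
$$
Moreover, for any constant $C<4$ and any $K=k+o(k)$ with $K\ge k$, there is no family of $(k,K,\varepsilon)$-testers with $C^k\operatorname{poly}(d,1/\varepsilon)$ queries.

*Proof.* The first claim combines Theorem 4.7 with Bshouty's bound. For the second, take $d=2k$ and $\varepsilon=\frac18\,4^{-(K-k+s)}=2^{-o(k)}$. The proposed query count is $C^k2^{o(k)}$, whereas Theorem 4.7 requires $4^k2^{-o(k)}$. ∎

## 5 Discussion

### 5.1 Booleanity as the Source of Difficulty

The polynomial $p_\sigma$ has degree at most $k$ in both families. Every linear identity that characterizes low degree therefore holds for $f_\sigma$, unless it involves the shared point. The violated constraint is the quadratic one, $p_\sigma(p_\sigma-1)=0$.

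This constraint has degree at most $2k$. By Lemma A.2(ii), it fails either nowhere or on at least a $4^{-k}$ fraction of the cube. Our instances come within a factor $2^s$ of this minimum.

### 5.2 Stability of Low-Degree Boolean Functions

Let $W^{>k}(f)$ be the squared $L^2$ distance from $f$ to the real polynomials of degree at most $k$. The theorems of Kindler and Safra (2002) and Keller and Klein (2020) show that a Boolean function with sufficiently small $W^{>k}$ is close to a Boolean function of low degree. Our construction limits the constants in such statements.

**Corollary 5.1 (Stability constant).** For $k\ge k_0$, there is a Boolean function $f$ with $W^{>k}(f)\le2^{s}4^{-k}$ and $\operatorname{dist}(f,\mathcal B_k)>\frac18\,4^{-s}$. Any inequality $\operatorname{dist}(f,\mathcal B_k)\le A_kW^{>k}(f)$ valid for all Boolean $f$ therefore has $A_k\ge4^{k-o(k)}$.

*Proof.* Take $K=k$ and apply Theorem 4.4 to the algorithm that accepts without querying. This gives $|\Omega_\star|\ge0.8\,NZ/4$. By Theorem 4.6, some $\sigma\in\Omega_\star$ has the stated distance. Finally, $W^{>k}(f_\sigma)\le\mathbb E(f_\sigma-p_\sigma)^2=1/N$. ∎

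### 5.3 Limitations and Future Work

Theorem 4.7 requires $\varepsilon\le2^{-\Theta(\sqrt{k\log k})}$. It determines the optimal base for testers with polynomial dependence on $1/\varepsilon$, but it does not determine the base at a fixed constant $\varepsilon$. The restriction enters in Proposition 4.5, which controls repairs only up to relative weight $2^{-t}$. Configurations with many shared points are a natural candidate for reaching larger distances.

A factor $2^{O(\sqrt{k\log k})}$ remains between the upper and lower bounds. The hard families are defined by counting, and we give no efficient way to sample them.

## 6 Conclusion

Testing whether a Boolean classifier has Fourier degree at most $k$ requires $4^{k-o(k)}$ queries at a subexponentially small distance. The bound holds for adaptive testers with two-sided error and survives an additive $o(k)$ relaxation of the degree. Testers based on implicit learning therefore already have the optimal exponential rate.

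## A Proofs

Both lemmas use the parameters of Section 3.2.

### A.1 Counting Sparse Polynomials over $\mathbb F_2$

A sparse polynomial can be recovered from its sums over cosets of a few random subspaces, and these sums have short descriptions.

**Lemma A.1.** For $1\le w\le2^{n-t}$, at most $2^{6n^3+48n\delta w}$ functions $\varphi:\mathbb F_2^n\to\mathbb F_2$ have degree at most $K$ and weight at most $w$.

*Proof.* Let $\ell$ be the largest integer with $2^\ell w\le N/4$. Then
$$
2K-n+s=t-2\le\ell\le n-2,\qquad 2^{n-\ell}<8w.
$$
For an $\ell$-dimensional subspace $U\subseteq\mathbb F_2^n$, define $\varphi_U(x)=\sum_{v\in U}\varphi(x+v)$.

Choose $U$ uniformly at random. Each nonzero vector belongs to $U$ with probability at most $2^\ell/N$. The values $\varphi_U(x)$ and $\varphi(x)$ can differ only if $x+U$ contains a support point other than $x$. This has probability at most $2^\ell w/N\le1/4$.

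Now take $6n$ independent subspaces. By Hoeffding's inequality, at least half of them give the wrong value at a fixed $x$ with probability at most $e^{-3n/4}<2^{-n}$. Hence there are $U_1,\dots,U_{6n}$ such that $\varphi$ is the pointwise strict majority of $\varphi_{U_1},\dots,\varphi_{U_{6n}}$.

It remains to count the pairs $(U,\varphi_U)$. There are at most $2^{n^2}$ subspaces. For a fixed $U$, make an invertible linear change of variables so that $U$ is spanned by the first $\ell$ coordinate vectors. This preserves degree. Summing over these coordinates eliminates every monomial that omits one of them. Thus $\varphi_U$ is a polynomial of degree at most $K-\ell$ in $n-\ell$ variables. Since
$$
\frac{n-\ell}2-(K-\ell)=\frac{\ell-2K+n}2\ge\frac s2,
$$
Hoeffding's inequality bounds its number of coefficients by
$$
\sum_{j\le K-\ell}\binom{n-\ell}j\le2^{n-\ell}e^{-s^2/(2n)}\le8\delta w.
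$$
Every $\varphi$ is therefore determined by one of at most $(2^{n^2+8\delta w})^{6n}$ sequences of pairs. ∎

### A.2 Real Polynomials with Prescribed Support

For $E\subseteq\{0,1\}^m$, let $V_r(E)$ be the space of real functions on $\{0,1\}^m$ that have degree at most $r$ and vanish outside $E$. Set $V_r(E)=\{0\}$ for $r<0$.

**Lemma A.2.**

(i) For every $\lambda\ge1$, $\ \dim V_r(E)\le\lambda^{r-m}|E|^{\log(1+\lambda)}$.

(ii) A nonzero function of degree at most $r$ on $\{0,1\}^m$ is nonzero at no fewer than $2^{m-r}$ points.

(iii) If $E\subseteq X$ and $|E|\le2^{n-t}$, then $\dim V_K(E)\le\delta|E|$.

*Proof.* For (i), put $\kappa=\log(1+\lambda)\ge1$ and use induction on $m$. The cases $m=0$ and $r<0$ are immediate.

Let $E_0$ and $E_1$ be the sections of $E$ along $x_m$, with sizes $a$ and $b$. Replacing $x_m$ by $1-x_m$ if necessary, assume $a\le b$. Restriction to $x_m=0$ maps $V_r(E)$ into $V_r(E_0)$. Its kernel consists of the functions $x_mh$ with $h\in V_{r-1}(E_1)$. By induction,
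$$
\dim V_r(E)\le\lambda^{r-m}\big(\lambda a^\kappa+b^\kappa\big).
$$
The function $b\mapsto(a+b)^\kappa-b^\kappa$ is nondecreasing and equals $\lambda a^\kappa$ at $b=a$. Hence $\lambda a^\kappa+b^\kappa\le(a+b)^\kappa$, which proves (i).

For (ii), apply (i) to the support $E$ of the function. This gives $1\le\lambda^{r-m}(1+\lambda)^{\log|E|}$. Letting $\lambda\to\infty$ shows that $\log|E|\ge m-r$.

For (iii), take $\lambda=e^\theta$ with $\theta=2s/n$. We have $|E|^{\kappa-1}\le((1+\lambda)/2)^{n-t}$ and $(1+e^\theta)/2\le e^{\theta/2+\theta^2/8}$. Since $t-2K+n\ge s$, part (i) gives
$$
\dim V_K(E)
\le|E|\exp\Big(\theta(K-n)+\frac{\theta(n-t)}2+\frac{\theta^2n}8\Big)
\le|E|\exp\Big(-\frac{\theta s}2+\frac{\theta^2n}8\Big)
=\delta|E|.\qquad∎
$$
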